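# A Short Proof of the Sharp Logistic Regression Approximation of an Additive ReLU Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the linearization theorem of Guyomard, Barbosa and Fillatre for their additive ReLU network. The theorem asserts that, with $p$ neurons, the score stays within $R^2/(2\sqrt p)$ of its linearization on a ball of radius $R$ around the initialization. It cannot be proved as stated, because it fails with probability tending to one. The true uniform error has order $p^{-1/6}$. We prove this corrected theorem, with the optimal leading constant and the same hypotheses, by completing a square and computing a variance. The same two steps recover the rate $p^{-1/2}$ for the optimal training loss on any fixed dataset, both for logistic regression and for a deterministic kernel.

## 1. Introduction

Wide Neural Networks (NNs) are often studied through their first-order expansion at initialization, which turns training into a kernel method (Jacot et al., 2018). For smooth activations, a Hessian bound shows that the error of this expansion on a fixed ball has order $p^{-1/2}$ in the width $p$, up to logarithms (Liu et al., 2020).

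Guyomard et al. (2023) follow this route for SATURNN, an interpretable network whose Rectified Linear Units (ReLUs) each read one input variable. Their main result, Theorem 3.4, bounds the error on the score by $R^2/(2\sqrt p)$. Their Theorems 3.5 and 3.6 transfer the bound to the probabilities and the loss of a Logistic Regression (LR). However, the proof applies the Taylor–Lagrange formula across points where the gradient jumps, and the neglected term turns out to be the dominant one.

Valid bounds for ReLU networks control the neurons that change activation. They use the standard observation that such a neuron must either start near its kink or move far (Li & Liang, 2018; Allen-Zhu et al., 2019). The simplest proof known to us is in (Telgarsky, 2021, Section 4). It counts these two groups separately, using Hoeffding's inequality for the first, and obtains the order $R^{4/3}p^{-1/6}$ at one fixed input. Ji et al. (2021) make such estimates uniform in the input through a covering argument and a further lemma for passing from the cover to all points. Both works consider dense Gaussian first layers with frozen output signs. The exponent $1/6$ as an upper bound is due to this literature.

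We make three contributions. Firstly, we give a short proof of the corrected SATURNN theorem, uniform in both the input and the parameters. One scalar inequality replaces the counting of neurons. A variance computation, which exploits the additive architecture, replaces both exponential concentration and covering. Secondly, the equality case of the scalar inequality shows that our leading term is exact. This disproves the three published bounds, and we know of no earlier exact asymptotics for this error. Finally, we show that the published rate does hold for the optimal training loss.

Section 2 recalls the model and the published claims. Section 3 contains the corrected theorem and its optimality. Section 4 treats training and the kernel, and Section 5 concludes. The entire proof of the corrected theorem is in Appendices A–C.

## 2. SATURNN and its Linearization

### 2.1. Network and initialization

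Let $\phi(z)=\max\{0,z\}$ and $\sigma(z)=1/(1+e^{-z})$. The norm $\|\cdot\|$ is Euclidean, and inputs $x\in\mathbb R^d$ satisfy $\|x\|\le r$. The network outputs $\sigma(\psi(x,\theta))$, where

$$\psi(x,\theta)=\frac1{\sqrt p}\Big[\beta_0+\sum_{k=1}^p\beta_k\,\phi(s_kx_{\upsilon(k)}+b_k)\Big],\qquad \theta=(\beta,b)\in\mathbb R^{2p+1}.$$

The signs $s_k\in\{-1,1\}$ and selectors $\upsilon(k)\in\{1,\dots,d\}$ are uniform and are not trained. The initialization $\theta^{(0)}$ has $\beta_k^{(0)}\sim\mathcal N(0,1)$ and $b_k^{(0)}\sim\mathcal U[-r,r]$. All these variables are independent. We write

$$a_k=\beta_k^{(0)},\qquad z_k(x)=s_kx_{\upsilon(k)}+b_k^{(0)},\qquad \eta=\theta-\theta^{(0)}=(u,v),$$

where $u$ is the displacement of $\beta$ and $v$ that of $b$. With $\mu=\sqrt{2/\pi}$, a standard normal variable $a$ satisfies $\mathbb E\,\phi(a)^3=\mu$ and $\mathbb E\,\phi(a)^5=4\mu$.

### 2.2. Linearized score and loss functions

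The linearized score is $\psi^{\rm lin}(x,\eta)=c_0(x)+g_0(x)^T\eta$, where $c_0(x)=\psi(x,\theta^{(0)})$ and

$$g_0(x)=\frac1{\sqrt p}\Big(1,\ \big(\phi(z_k(x))\big)_{k=1}^p,\ \big(a_k\mathbb 1_{\{z_k(x)>0\}}\big)_{k=1}^p\Big).$$

The cross-entropy of a score $z$ for a label $y\in\{0,1\}$ is $\ell(z,y)=\log(1+e^z)-yz$. Given a dataset $\{(x^{(j)},y^{(j)})\}_{j=1}^N$, let $\mathcal L^{\rm NN}(\eta)$ and $\mathcal L^{\rm LR}(\eta)$ be the average cross-entropies of $\psi(\cdot,\theta^{(0)}+\eta)$ and $\psi^{\rm lin}(\cdot,\eta)$. Training minimizes them over $\|\eta\|\le R$.

As in Appendix E of (Guyomard et al., 2023), we keep the offset $c_0$. It is not negligible, since $\mathbb E\,c_0(0)^2=1/p+r^2/6$.

### 2.3. The published bounds

Set $\Delta(x,\eta)=\psi(x,\theta^{(0)}+\eta)-\psi^{\rm lin}(x,\eta)$. With suprema over $\|x\|\le r$ and $\|\eta\|\le R$, define

$$E_p=\sup|\Delta|,\qquad E_p^\sigma=\sup|\sigma(\psi)-\sigma(\psi^{\rm lin})|,\qquad E_p^{\mathcal L}=\sup|\mathcal L^{\rm NN}-\mathcal L^{\rm LR}|.$$

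Theorems 3.4–3.6 of (Guyomard et al., 2023) assert that

$$E_p\le\frac{R^2}{2\sqrt p},\qquad E_p^\sigma\le\frac{R^2}{8\sqrt p},\qquad E_p^{\mathcal L}\le\frac{R^2}{2\sqrt p}.\tag{1}$$

The third claim is printed with $\theta$ and $\eta$ varying independently. We couple them, as its proof does, which only weakens the claim.

One neuron already contradicts the first bound. Take $p=d=r=R=1$, $x=0$, $a_1=2$ and $b_1^{(0)}=-1/4$, and increase the bias by $1$. The linearized score does not move, while the true score increases by $3/2>1/2$. The violation persists for nearby initializations, so it has positive probability.

## 3. Sharp Approximation with a Logistic Regression

We first remove the parameters from the problem by a deterministic inequality. We then remove the input by a second-moment bound.

### 3.1. Linearization of the score

For $t>0$, consider the sums of triangular bumps

$$S_t^\pm(x)=\sum_{1\le k\le p:\ \pm a_k>0}\phi\big(ta_k^2-|a_kz_k(x)|\big),\qquad S_t=\max\{S_t^+,S_t^-\}.$$

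They do not depend on $\eta$.

**Lemma 3.1** (Deterministic bound on the remainder)**.** *For every initialization, every $x$ and $\eta=(u,v)$, and every $t>0$,*

$$\sqrt p\,|\Delta(x,\eta)|\le\frac{\|\eta\|^2}{2}+\frac{\|v\|^2}{4t}+S_t(x).$$

*If no neuron changes activation at $x$, the last two terms can be omitted.*

*Proof.* See Appendix A. □

The published bound is thus the case in which no kink is crossed. The next lemma controls the cost of the crossings.

**Lemma 3.2** (Uniform bound on the bumps)**.** *Let $t>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\sup_{x\in\mathbb R^d}S_t(x)\le\frac{\mu pt^2}{2r}+2t\sqrt{\frac{pd}{\delta}}.$$

*Proof.* See Appendix B. □

Choosing $t$ now gives the corrected form of all three bounds in (1).

**Theorem 3.3** (Approximation of SATURNN by a logistic regression)**.** *Let $p,d\ge1$, $r,R>0$ and $\delta\in(0,1)$, and put $C=\frac38\,(4\mu R^4/r)^{1/3}$. With probability at least $1-\delta$,*

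$$E_p\le\frac{C}{p^{1/6}}+2\sqrt{\frac d\delta}\,\Big(\frac{R^2r}{p}\Big)^{1/3}+\frac{R^2}{2\sqrt p}.\tag{2}$$

*Moreover, $E_p^\sigma\le E_p/4$ and $E_p^{\mathcal L}\le E_p$ for every initialization and every dataset.*

*Proof.* See Appendix C. □

### 3.2. Optimality of the approximation

The bound (2) is weaker than (1), but neither its leading exponent nor its leading constant can be improved.

**Theorem 3.4** (Exact size of the error)**.** *Fix $d,r,R$. As $p\to\infty$,*

$$p^{1/6}E_p\longrightarrow C\quad\text{in probability}.$$

*Furthermore, let the dataset be the single pair $(x,y)=(0,0)$. For each $\delta\in(0,1)$ there is $c>0$ such that, for all large $p$, both $E_p^\sigma$ and $E_p^{\mathcal L}$ are at least $cp^{-1/6}$ with probability at least $1-\delta$. In particular, each inequality in (1) fails with probability tending to one.*

*Proof.* See Appendix D. □

## 4. Approximation of Training with a Kernel Logistic Regression

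The displacement behind Theorem 3.4 spends its whole norm on about $p^{2/3}$ neurons. This section shows that such displacements bring little benefit on a fixed dataset. We write $X_p=O_{\mathbb P}(\epsilon_p)$ when $X_p/\epsilon_p$ is bounded in probability.

### 4.1. The deterministic kernel

Let $\kappa_0(x,\tilde x)=g_0(x)^Tg_0(\tilde x)$ and

$$\kappa(x,\tilde x)=\frac{r^2}6+\frac1{4rd}\sum_{i=1}^d\Big[2r(x_i\tilde x_i+1)-|x_i-\tilde x_i|+\frac16|x_i-\tilde x_i|^3\Big].$$

The mean below is that of Proposition 4.1 in (Guyomard et al., 2023). The variance corrects the order $1/p^2$ stated there.

**Proposition 4.1** (Mean and variance of the kernel)**.** *For $\|x\|,\|\tilde x\|\le r$, the variable $\kappa_0(x,\tilde x)$ has mean $1/p+\kappa(x,\tilde x)$ and variance $O(1/p)$. This order is attained at $x=\tilde x=0$.*

*Proof.* See Appendix E. □

### 4.2. Equivalence of the training problems

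Let $K=(\kappa(x^{(j)},x^{(l)}))_{j,l=1}^N$. The Kernel Logistic Regression (KLR) loss with offset $c_0$ is

$$\mathcal L^{\rm KLR}(\alpha)=\frac1N\sum_{j=1}^N\ell\big(c_0(x^{(j)})+(K\alpha)_j,\ y^{(j)}\big).$$

The constraint that corresponds to $\|\eta\|\le R$ is $\alpha^TK\alpha\le R^2$.

**Theorem 4.2** (Rate $p^{-1/2}$ for the optimal loss)**.** *Fix $d,r,R$ and any dataset with $\|x^{(j)}\|\le r$. The three values*

$$\min_{\|\eta\|\le R}\mathcal L^{\rm NN}(\eta),\qquad\min_{\|\eta\|\le R}\mathcal L^{\rm LR}(\eta),\qquad\min_{\alpha^TK\alpha\le R^2}\mathcal L^{\rm KLR}(\alpha)$$

*differ by $O_{\mathbb P}(p^{-1/2})$. If $\hat\eta$ is the least-norm solution of the second problem, then $\mathcal L^{\rm NN}(\hat\eta)$ is within $O_{\mathbb P}(p^{-1/2})$ of the first value.*

*Proof.* See Appendix F. □

A convex problem therefore yields nearly optimal SATURNN parameters. The matrix $K$ may be singular. Unlike in Theorem 3.3, the constants depend on the training inputs.

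## 5. Conclusion

The published uniform bound $R^2/(2\sqrt p)$ is false because it omits the neurons that cross their kinks. Completing a square bounds their contribution by a sum of independent bumps, and a variance computation then gives the exact leading term $Cp^{-1/6}$. The approximation of SATURNN by a logistic regression remains valid at this rate. On a fixed dataset, the optimal losses agree at the rate $p^{-1/2}$.

## A. Proof of Lemma 3.1

Write $z_k=z_k(x)$. Let $e_k=-1$ if $z_k>0$ and $e_k=1$ otherwise. Checking these two cases gives

$$\rho_k:=\phi(z_k+v_k)-\phi(z_k)-v_k\mathbb 1_{\{z_k>0\}}=\phi(e_kv_k-|z_k|)\ge0,$$

and $\rho_k=0$ unless neuron $k$ changes activation. By the definition of $\Delta$,

$$\sqrt p\,\Delta(x,\eta)=\sum_{k=1}^pu_k\big[\phi(z_k+v_k)-\phi(z_k)\big]+\sum_{k=1}^pa_k\rho_k.\tag{3}$$

The first sum has absolute value at most $\sum_k|u_kv_k|\le\|\eta\|^2/2$. For the second, the inequality $|a_kv_k|\le v_k^2/(4t)+ta_k^2$ gives

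$$|a_k|\rho_k\le\phi\big(|a_kv_k|-|a_kz_k|\big)\le\frac{v_k^2}{4t}+\phi\big(ta_k^2-|a_kz_k|\big).\tag{4}$$

Summing (4) over $a_k>0$ bounds $\sum_ka_k\rho_k$, and summing it over $a_k<0$ bounds $-\sum_ka_k\rho_k$. □

## B. Proof of Lemma 3.2

By symmetry, it suffices to bound $S_t^+$ with failure probability $\delta/2$. We have $S_t^+(x)=\sum_kh_k(x_{\upsilon(k)})$, where

$$h_k(\xi)=\mathbb 1_{\{a_k>0\}}\,\phi\big(ta_k^2-a_k|s_k\xi+b_k^{(0)}|\big),\qquad\xi\in\mathbb R.$$

For $a_k>0$ this is a triangle of height $ta_k^2$ and half-width $ta_k$, so

$$\int h_k=t^2a_k^3,\qquad\int h_k^2=\tfrac23t^3a_k^5,\qquad\int (h_k')^2=2ta_k^3.$$

The density of $b_k^{(0)}$ is at most $1/(2r)$. Hence $\mathbb E\,S_t^+(x)\le\mu pt^2/(2r)$ for every $x$.

Next, write $S_t^+(x)-\mathbb E\,S_t^+(x)=\sum_{i=1}^dF_i(x_i)$, where $F_i$ is $\sum_k\mathbb 1_{\{\upsilon(k)=i\}}h_k$ minus its mean. Each $F_i$ is Lipschitz and tends to zero at $\pm\infty$. Integrating $(F_i^2)'$ from both ends gives the classical one-dimensional Sobolev inequality

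$$\sup F_i^2\le\int|F_iF_i'|\le\int\Big(\frac{F_i^2}{2t}+\frac{t(F_i')^2}2\Big).$$

For almost every $\xi$, both $F_i(\xi)$ and $F_i'(\xi)$ are sums of independent centered variables, since $(\mathbb Eh_k)'=\mathbb Eh_k'$ by Fubini's theorem. Variances add and are bounded by second moments, so

$$\mathbb E\sup_x\Big(\sum_iF_i(x_i)\Big)^2\le d\sum_i\mathbb E\sup F_i^2\le dp\;\mathbb E\int\Big(\frac{h_1^2}{2t}+\frac{t(h_1')^2}2\Big)=\frac{7\mu}3\,dpt^2\le2dpt^2.$$

By Markov's inequality, $\sup_x|S_t^+-\mathbb ES_t^+|$ exceeds $2t\sqrt{pd/\delta}$ with probability at most $\delta/2$. □

## C. Proof of Theorem 3.3

By the two lemmas, with probability at least $1-\delta$,

$$\sqrt p\,E_p\le\frac{R^2}2+\frac{R^2}{4t}+\frac{\mu pt^2}{2r}+2t\sqrt{\frac{pd}\delta}.$$

Take $t=t_p:=\big(R^2r/(4\mu p)\big)^{1/3}$. The two middle terms add up to $3R^2/(8t_p)=Cp^{1/3}$. Since $4\mu>1$, we get (2).

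The other two claims follow from $|\sigma'|\le1/4$ and $|\partial_z\ell(z,y)|=|\sigma(z)-y|\le1$. □

## D. Proof of Theorem 3.4

**The score.** Theorem 3.3 gives the upper half of the limit. For the lower half, we make (4) an equality at $x=0$, where $z_k=b_k^{(0)}$.

Fix $\lambda\in(0,1)$, and put $t=\lambda t_p$ and $I=\{k:|z_k|<ta_k\}$. Choose $u=0$ and $v_k=2ta_ke_k\mathbb 1_{\{k\in I\}}$. By (3),

$$\|\eta\|^2=\sum_{k\in I}4t^2a_k^2,\qquad t\sqrt p\,\Delta(0,\eta)=\sum_{k\in I}\big(2t^2a_k^2-ta_k|z_k|\big).$$

Each expression is a sum of $p$ independent, identically distributed terms, the $k$-th lying between $0$ and $4t^2a_k^2\mathbb 1_{\{k\in I\}}$. Also $\mathbb P(k\in I\mid a_k)\le t\phi(a_k)/r$. Both variances are therefore at most $64\mu pt^5/r$, which tends to zero.

Given $a_k=a$ with $0<ta\le r$, the two summands have means $4t^3a^3/r$ and $3t^3a^3/(2r)$. For arbitrary $a$, both conditional means are at most $4t^3\phi(a)^3/r$. Since $\mu pt^3/r=\lambda^3R^2/4$, dominated convergence and Chebyshev's inequality give

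$$\|\eta\|^2\to\lambda^3R^2,\qquad t\sqrt p\,\Delta(0,\eta)\to\tfrac38\lambda^3R^2\qquad\text{in probability}.$$

Thus $\|\eta\|\le R$ with probability tending to one, and $p^{1/6}\Delta(0,\eta)\to\lambda^2C$ in probability. As $\lambda<1$ is arbitrary, the limit follows.

**The probabilities and the loss.** Keep this $\eta$, with $\lambda=1/2$. When $\|\eta\|\le R$,

$$|\psi^{\rm lin}(0,\eta)|\le|c_0(0)|+R\|g_0(0)\|.$$

The moments $\mathbb E\,c_0(0)^2=1/p+r^2/6$ and $\mathbb E\|g_0(0)\|^2=1/p+r^2/6+1/2$ are bounded, and $\Delta(0,\eta)\to0$ in probability. Hence there is $B$, independent of $p$, such that for large $p$ the following hold together with probability at least $1-\delta$:

- $\|\eta\|\le R$ and $\Delta(0,\eta)\ge Cp^{-1/6}/8$;
- both scores at $x=0$ lie in $[-B,B]$.

On this interval, $\partial_z\ell(z,0)=\sigma(z)\ge\sigma'(z)\ge\sigma'(B)$. The mean value theorem gives the claim with $c=\sigma'(B)C/8$.

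Finally, $cp^{-1/6}$ exceeds the bounds in (1) for large $p$, and $\delta$ is arbitrary. □

## E. Proof of Proposition 4.1

The variable $\kappa_0(x,\tilde x)-1/p$ is the average of $p$ independent copies of

$$X=\big(z_1(x)z_1(\tilde x)+a_1^2\big)\,\mathbb 1_{\{z_1(x)>0,\ z_1(\tilde x)>0\}}.$$

Its variance is therefore $\operatorname{Var}(X)/p$. Here $0\le X\le4r^2+a_1^2$, and $X$ is not constant when $x=\tilde x=0$.

For the mean, condition on $\upsilon(1)=i$. The knot $\xi=-s_1b_1^{(0)}$ is uniform on $[-r,r]$ and independent of $s_1$, and $z_1(x)=s_1(x_i-\xi)$. Both inputs activate the neuron exactly when $\xi$ lies outside the segment $J$ joining $x_i$ to $\tilde x_i$ and $s_1$ has the appropriate sign. The conditional mean is thus

$$\frac1{4r}\int_{[-r,r]\setminus J}\big[(x_i-\xi)(\tilde x_i-\xi)+1\big]\,d\xi=\frac1{4r}\Big[\frac{2r^3}3+2r(x_i\tilde x_i+1)-|J|+\frac{|J|^3}6\Big].$$

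Averaging over $i$ gives $\mathbb EX=\kappa(x,\tilde x)$. □

## F. Proof of Theorem 4.2

Let $G$ be the matrix with rows $g_0(x^{(j)})^T$, and let $w(\eta)=\big(\psi(x^{(j)},\theta^{(0)}+\eta)-c_0(x^{(j)})\big)_{j=1}^N$. The three problems minimize the same $1$-Lipschitz function on $\mathbb R^N$ over the compact sets

$$Y^{\rm NN}=\{w(\eta):\|\eta\|\le R\},\quad Y^{\rm LR}=\{G\eta:\|\eta\|\le R\},\quad Y^{\rm KLR}=\{K\alpha:\alpha^TK\alpha\le R^2\}.$$

We bound their Hausdorff distances. We use the following fact. If a point $w$ and a compact convex set $Y$ lie in a subspace $V$, and $\alpha^Tw\le\max_{y\in Y}\alpha^Ty+\epsilon$ for all unit $\alpha\in V$, then $\operatorname{dist}(w,Y)\le\epsilon$. To see this, take $\alpha$ in the direction of $w$ minus its projection onto $Y$.

**Step 1: all three sets lie in $V=\operatorname{range}K$.** By Appendix E,

$$\alpha^TK\alpha=\mathbb E\Big(\sum_j\alpha_j\phi(z_1(x^{(j)}))\Big)^2+\mathbb E\Big(\sum_j\alpha_j\mathbb 1_{\{z_1(x^{(j)})>0\}}\Big)^2.$$

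Suppose $K\alpha=0$. For every $i$ and $s=\pm1$, the continuous function $q(b)=\sum_j\alpha_j\phi(sx_i^{(j)}+b)$ then vanishes on $[-r,r]$. Adding the values $q(r)$ for the two signs gives $\sum_j\alpha_j=0$.

Now $q$ is zero for $b\le-r$ and has slope $\sum_j\alpha_j=0$ for $b\ge r$. So $q$ and its left derivative vanish on all of $\mathbb R$. Hence $\alpha^Tw(\eta)=0$ for all $\eta$, and $G^T\alpha=0$.

**Step 2: LR and KLR.** The matrix $K$ has a positive diagonal. Let $2\gamma^2$ be its least positive eigenvalue, with $\gamma>0$. Proposition 4.1 gives $\|GG^T-K\|_{\rm op}=O_{\mathbb P}(p^{-1/2})$. We may therefore work on the event, of probability tending to one, where

$$\|G^T\alpha\|\ge\gamma\|\alpha\|\quad\text{for all }\alpha\in V.$$

For a unit $\alpha\in V$, the maxima of $\alpha^Ty$ over the convex sets $Y^{\rm LR}$ and $Y^{\rm KLR}$ are $R\|G^T\alpha\|$ and $R\sqrt{\alpha^TK\alpha}$. They differ by at most $R\|GG^T-K\|_{\rm op}/\gamma$, which thus bounds the Hausdorff distance between these sets.

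**Step 3: completing the square around another center.** Let $\eta^*=(u^*,v^*)=G^T\alpha^*$ with $\alpha^*\in V$ and $\|\eta^*\|\le R$. Then $\|\alpha^*\|\le R/\gamma$, and the formula for $g_0$ gives

$$|v_k^*|\le t|a_k|,\qquad t:=\frac R\gamma\sqrt{\frac Np}.$$

Consequently $|a_kv_k|\le(v_k-v_k^*)^2/(4t)+2ta_k^2$. Use this inequality in (4) and repeat Appendix A at the $N$ inputs. For all $\|\eta\|\le R$, we obtain

$$\|w(\eta)-G\eta\|\le\epsilon+\frac\gamma{4R}\|\eta-\eta^*\|^2,\qquad\epsilon:=\sqrt{\frac Np}\Big(\frac{R^2}2+\sup_xS_{2t}(x)\Big).\tag{5}$$

Since $t$ is deterministic and of order $p^{-1/2}$, Lemma 3.2 gives $\epsilon=O_{\mathbb P}(p^{-1/2})$.

**Step 4: NN and LR.** By Step 1, the row space of $G$ is $G^TV$. Projecting onto it shows that every point of $Y^{\rm LR}$ equals $G\eta^*$ for some $\eta^*$ as in Step 3. By (5) with $\eta=\eta^*$, this point is within $\epsilon$ of $Y^{\rm NN}$.

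Conversely, let $\|\eta\|\le R$, take a unit $\alpha\in V$, and put $\eta^*=RG^T\alpha/\|G^T\alpha\|$. Since $\eta^T\eta^*\le R^2-\|\eta-\eta^*\|^2/2$,

$$\alpha^TG\eta=\frac{\|G^T\alpha\|}R\,\eta^T\eta^*\le R\|G^T\alpha\|-\frac\gamma{2R}\|\eta-\eta^*\|^2.$$

Together with (5), this gives $\alpha^Tw(\eta)\le R\|G^T\alpha\|+\epsilon$. Hence $w(\eta)$ is within $\epsilon$ of $Y^{\rm LR}$, and the three minima differ by $O_{\mathbb P}(p^{-1/2})$.

Finally, the least-norm solution $\hat\eta$ lies in the row space of $G$. Applying (5) with $\eta=\eta^*=\hat\eta$ gives

$$\mathcal L^{\rm NN}(\hat\eta)\le\mathcal L^{\rm LR}(\hat\eta)+\epsilon\le\min_{\|\eta\|\le R}\mathcal L^{\rm NN}(\eta)+2\epsilon.\qquad\square$$
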